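# A Five-Sixths Law for Joint Representation Training in Sequential Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-MatrixRL [13] learns $P$ episodic tasks whose $d$-dimensional transition models share a rank-$r$ factor. Over $N$ episodes of horizon $H$ its regret is $\widetilde O\big((Hd\sqrt{rP}+HP\sqrt{rd})\sqrt{NH}\big)$, however the initial states are chosen. Its authors suggest that this is optimal, while the known lower bounds for related models have $Pr$ in place of $P\sqrt{rd}$. We determine the optimal regret at the smallest nontrivial rank, $r=2$, and at any fixed rank when actions influence the dynamics through one shared direction. Neither candidate is correct. For fixed horizon and next-state dimension, and $N\ge\mathrm{poly}(d)$, the minimax regret is
$$\widetilde\Theta\Big(\big(d\sqrt P+d^{2/3}P^{5/6}+P\big)\sqrt N\Big).$$
Thus about $d^4$ tasks are necessary and sufficient to learn as fast as if the representation were known. The lower bound hides the representation by dropping tasks selectively. The upper bound uses a local time inequality to show that it cannot be hidden more cheaply.

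## 1 Introduction

An agent that faces many related tasks hopes to pay only once for what they have in common. If the common part is a low-dimensional representation, then with enough tasks each one should be about as easy as it would be with the representation given in advance.

Guarantees for reinforcement learning (RL) stop short of this. Pacchiano, Nachum, Tripuraneni and Bartlett [13] study $P$ tasks whose $d$-dimensional transition models share a rank-$r$ factor. For fixed rank and horizon, their algorithm has regret $\widetilde O((d\sqrt P+P\sqrt d)\sqrt N)$ after $N$ episodes per task. Each task therefore pays a factor $\sqrt d$, however many others there are. They suggest that this bound is optimal, and Hu et al. [8] conjecture the same for its bandit analogue. The known lower bound, of order $(d\sqrt P+P)\sqrt N$, would instead make the representation free at $P=d^2$.

We show that both predictions fail at rank two. The same holds at every fixed rank for *single input* systems, in which actions affect the next state through one unknown linear function of the features. The table gives the coefficient of $\sqrt N$, up to logarithms.

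| Number of tasks | Known lower bound [8, 18] | Minimax regret (this work) | Shared-MatrixRL [13] |
|---|---|---|---|
| $P\le d$ | $d\sqrt P$ | $d\sqrt P$ | $d\sqrt P$ |
| $d\le P\le d^4$ | $d\sqrt P+P$ | $d^{2/3}P^{5/6}$ | $P\sqrt d$ |
| $P\ge d^4$ | $P$ | $P$ | $P\sqrt d$ |

At $P=d^2$, the three entries are $d^2$, $d^{7/3}$ and $d^{5/2}$.

The exponent has the following informal explanation. Suppose action $x$ has effect $w_p\langle x,b\rangle$ in task $p$, where $b$ is shared and $w_p$ is small and of unknown sign. Let $s$ be the total signal-to-noise ratio that a task collects by spreading its actions over all directions. Until $b$ is found, the regret is of order $P\sqrt{dNs}$. Because the signs are unknown, $b$ appears only in correlations between observations of the same task. These carry about $s^2$ nats per task.

Whoever chooses the initial states can weaken these correlations by dropping a few tasks whose observations point toward their true sign. Doing this $K$ times cuts the information to $s^2/K$ and drops a fraction $\sqrt{sK}$ of the tasks, so $K$ can be about $1/s$. Finding $b$ takes about $d$ nats, which gives $Ps^3\approx d$. Section 4 makes this construction rigorous, and Section 5 shows that no other construction does better.

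## 2 Related Work

MatrixRL is due to Yang and Wang [20], and its multitask version to [13]. For multitask linear bandits, Yang et al. [18] and Hu et al. [8] prove the lower bound $\Omega((Pr+d\sqrt{rP})\sqrt N)$. Hu et al. also prove the upper bound $\widetilde O((P\sqrt{rd}+d\sqrt{rP})\sqrt N)$ for adversarial action sets, and extend both bounds to value-based RL.

Better upper bounds are known for diverse tasks on the unit ball [19] and for finitely many random actions [4]. Duong et al. [5, 6] remove task diversity when tasks arrive one after another. We know of no published lower bound above the one just quoted, and no published upper bound that improves the $P\sqrt{rd}$ term for adaptively chosen contexts.

The closest work on adaptivity is that of Jin [9]. It shows that menus which depend on the parameter and the history make a single linear bandit with finitely many actions polynomially harder. We use the same notion of adversary, and like Jin we place menus in poorly explored subspaces. Here that device prevents the adaptive amplification of a weak signal seen in bandit phase retrieval [11]. Steering a posterior by a randomized signal is the splitting idea of Aumann and Maschler [2].

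Our upper bound uses minimax duality as in [3] and the information-theoretic analysis of posterior sampling [12, 15]. It also borrows the posterior mean environment [7], policies built from averaged occupancies [16], coverability [17], and centering over actions [10]. The new step is Lemma 5.3, a discrete relative of Tanaka's formula [14], which we use to show that the *direction* of the action effects is learned with total squared error sublinear in $P$.

## 3 Preliminaries

We follow [13]. There are $P$ tasks with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H\ge2$, and known rewards $r^{(p)}(s,a)\in[0,1]$. Their transitions are
$$\mathbb P^{(p)}(s'\mid s,a)=\phi(s,a)^\top\mathbf M^{(p)}\psi(s'),\qquad \mathbf M^{(p)}=\mathbf B\mathbf A^{(p)}.$$
The features $\phi(s,a)\in\mathbb R^d$ and $\psi(s')\in\mathbb R^{d'}$ are known, and $\mathbf B\in\mathbb R^{d\times r}$ has orthonormal columns. Let $\Psi$ be the matrix with rows $\psi(s')^\top$, and assume that $\mathbf K_\psi=\Psi^\top\Psi$ is invertible. An *instance* is the unknown tuple $M=(\mathbf M^{(1)},\dots,\mathbf M^{(P)})$.

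In round $n$ the learner sees the initial states $s^{(p)}_{n,1}$, chooses a policy $\pi_n^{(p)}$ for every task, and then observes $H$ transitions in each task. The states and actions observed so far form the *transcript*. The shared regret is
$$R_P(NH)=\sum_{n=1}^N\sum_{p=1}^P V_1^{\pi_\star^{(p)}}(s^{(p)}_{n,1})-V_1^{\pi_n^{(p)}}(s^{(p)}_{n,1}).$$

The initial states are chosen by a *rule*, which is any function of the transcript and a private random seed. The worst case is taken over pairs of an instance and a rule, so the rule may depend on the instance. The analysis in [13] places no restriction on the initial states and covers this setting.

**Assumption 3.1 (Boundedness and regularity).** For a known $L\ge1$, the quantities $\|\phi(s,a)\|_2$, $\|\mathbf M^{(p)}[:,i]\|_2$, $\|\Psi[:,i]\|_1$ and $\|\mathbf K_\psi^{-1}\psi(s)\|_2$ are all at most $L$.

This follows from the boundedness and feature regularity assumptions of [13].

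**Assumption 3.2 (Single input).** There are unknown vectors $b\in\mathbb R^d$ and $\mathbf w^{(p)}\in\mathbb R^{d'}$ such that, for all $p,s,a,a'$,
$$(\mathbf M^{(p)})^\top\big(\phi(s,a)-\phi(s,a')\big)=\langle\phi(s,a)-\phi(s,a'),b\rangle\,\mathbf w^{(p)}.$$

This does not restrict how the transitions depend on the state. We call an instance *admissible* if it satisfies both assumptions.

**Lemma 3.3.** If $r=1$, the transitions do not depend on $(s,a)$. If $r=2$, Assumption 3.2 always holds.

*Proof.* Transition probabilities sum to one, so $\langle\mathbf B^\top\phi(s,a),\omega\rangle=1$ for all $(s,a)$, where $\omega=\mathbf A^{(1)}\Psi^\top\mathbf 1$. Hence differences of the vectors $\mathbf B^\top\phi(s,a)$ are orthogonal to $\omega\ne0$. For $r=1$ they vanish. For $r=2$ they are multiples of a unit vector $\omega^\perp$, and we take $b=\mathbf B\omega^\perp$ and $\mathbf w^{(p)}=(\mathbf A^{(p)})^\top\omega^\perp$. ∎

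For given spaces, features and rewards, consider the smallest expected regret that one learner can guarantee against all admissible instances and all rules. The *minimax regret* is the supremum of this quantity over spaces, features and rewards with the given parameters. The letters $c$ and $C$ denote positive absolute constants.

## 4 Hiding the Shared Structure

This section and the next prove the two halves of the following statement.

**Theorem 4.1 (Informal).** Fix $r,H,d'\ge2$. For single input systems, which include all systems of rank two, the minimax regret is $\widetilde\Theta\big((d\sqrt P+d^{2/3}P^{5/6}+P)\sqrt N\big)$ once $N\ge\mathrm{poly}(d)$.

The lower bound uses *two-outcome instances*. Let $m=d-2$. There are two outcome states $s_+,s_-$ and finitely many initial states. Each initial state $s$ carries a *menu* $\{x(s,a)\}_{a\in\mathcal A}$ in the unit ball of $\mathbb R^m$. The reward is $1$ at $s_+$ and $0$ elsewhere. Set $\psi(s_+)=e_1$, $\psi(s_-)=e_2$, and $\psi=0$ elsewhere, and let
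$$\phi(s,a)=(1,0,x(s,a)),\qquad\phi(s_\pm,a)=(1,\pm1,0),\qquad \mathbf M^{(p)}=\frac12\begin{pmatrix}1&1\\ \eta&-\eta\\ \theta_p&-\theta_p\end{pmatrix}.$$
Here $\theta_1,\dots,\theta_P$ lie in the unit ball of $\mathbb R^m$ and are multiples of one vector. We take $\eta=0$ if $r=2$ and $\eta=1$ if $r\ge3$. These instances have shared rank at most $r$ and are admissible with $d'=2$ and $L=\sqrt2$. They also satisfy the stronger regularity assumption of [13].

After action $x$, the first transition leads to $s_y$, where $y\in\{\pm1\}$ has mean $\langle x,\theta_p\rangle$. Later transitions are fair coin flips if $\eta=0$ and self-loops if $\eta=1$, so they reveal nothing. The regret of the episode is
$$\frac{H_r}2\Big(\max_{x'\in\text{menu}}\langle x',\theta_p\rangle-\langle x,\theta_p\rangle\Big),\qquad H_r=\begin{cases}1&r=2,\\H-1&r\ge3.\end{cases}\tag{1}$$

Assume for now that $d\ge3$, $m\le P\le d^4$ and $N\ge d^2$. Define
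$$K=\big\lceil(P/m)^{1/3}\big\rceil,\quad\tau=\lfloor N/K\rfloor,\quad\lambda=\frac{16\tau}m,\quad\sigma=\frac{2^{-9}}K,\quad\kappa=4\sigma,\quad\varepsilon=\frac\sigma{\sqrt{2\lambda}}.$$
Since $K\le2d$, we have $\tau\ge\lfloor d/2\rfloor$ and $\lambda\ge1$. Draw $b$ uniformly from $\{\pm1/\sqrt m\}^m$, draw independent uniform signs $w_p$, and put $\theta_p=\varepsilon w_pb$. The initial states are chosen as follows.

> **Algorithm 1: The rule for task $p$.**
>
> Start with the task active and $\ell_p=0$. Run $K$ blocks of $\tau$ rounds each.
>
> 1. At the start of a block, set $\Sigma_p=0$.
> 2. In each round, let $U_p$ be the span of the eigenvectors of $\Sigma_p$ with eigenvalue at most $\lambda$. If the task is active, offer a $\frac12$-net of the unit sphere of $U_p$. Otherwise offer $\{0\}$.
> 3. After action $x$ and outcome $y$, put $\xi=\varepsilon\langle x,b\rangle$. Add $xx^\top$ to $\Sigma_p$ and $y\operatorname{artanh}\xi$ to $\ell_p$.
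> 4. At the end of the block, let $\bar\ell$ be $\ell_p$ clipped to $[-\kappa,\kappa]$. Keep an active task with probability
> $$e^{-2\kappa}\,e^{-w_p\bar\ell}\,\frac{\cosh\ell_p}{\cosh(\ell_p-\bar\ell)}.\tag{2}$$
> If it is kept, subtract $\bar\ell$ from $\ell_p$. Otherwise make it permanently inactive and set $\ell_p=0$.
>
> In the remaining $N-K\tau$ rounds, offer $\{0\}$.

Each of the last two factors in (2) is at most $e^\kappa$, so (2) is a probability. The nets are fixed in advance and have at most $5^m$ points. Only finitely many menus can arise, and they do not depend on $b$ or $w$. We create one initial state for each.

The first lemma says that the menus force the learner to spread its actions.

**Lemma 4.2.** The codimension of $U_p$ is at most $m/16$. In each block of each task, $\sum\xi^2\le\sigma^2$.

*Proof.* Since $\operatorname{tr}\Sigma_p\le\tau$, at most $\tau/\lambda=m/16$ eigenvalues exceed $\lambda$. Adding $xx^\top$ with $x\in U_p$ leaves $U_p$ and $U_p^\perp$ invariant. It changes nothing on $U_p^\perp$ and gives eigenvalues at most $\lambda+1$ on $U_p$. By induction $\Sigma_p\preceq2\lambda I$, so $\sum\xi^2=\varepsilon^2b^\top\Sigma_pb\le\sigma^2$. ∎

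The next lemma says that dropping tasks erases evidence about $w_p$ while revealing nothing about $b$. We count the keep-or-drop decisions as part of the transcript.

**Lemma 4.3.** Given $b$ and the transcript so far, the signs are independent, and an active task has $\Pr(w_p=w)\propto e^{w\ell_p}$. Under the same conditioning, an outcome has mean $\xi\tanh\ell_p$, and an active task is kept with probability exactly $e^{-2\kappa}$.

*Proof.* Given $b$, each $\ell_p$ is a function of the transcript. The likelihood of the transcript is a product of factors that each involve at most one sign, which gives independence. An outcome contributes the factor
$$\tfrac12(1+w_p\xi y)=\tfrac12\sqrt{1-\xi^2}\,e^{w_py\operatorname{artanh}\xi}.$$
Being kept contributes a factor proportional to $e^{-w_p\bar\ell}$. These factors match the updates of $\ell_p$, so the posterior is as stated and has mean $\tanh\ell_p$. Averaging (2) with weights $e^{w\ell_p}/(2\cosh\ell_p)$ gives $e^{-2\kappa}$. ∎

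Consequently $b$ affects the transcript only through the means $\xi\tanh\ell_p$. The repeated subtraction of $\bar\ell$ keeps them small.

**Lemma 4.4.** Let $\mathcal I=\mathbb E\sum\xi^2\tanh^2\ell_p$, where the sum is over all tasks and rounds and $\ell_p$ is taken before its update. Then $\mathcal I\le33PK\sigma^4$.

Appendix A.1 contains the proof. Our parameters make $\mathcal I$ a small multiple of $m$, which is too little information to locate $b$.

**Theorem 4.5.** Let $d\ge3$, $2\le r\le d$, $H\ge2$, $P\ge1$ and $N\ge d^2$. There are spaces, features and rewards such that every learner, for some two-outcome instance and some rule, has
$$\mathbb E\,R_P(NH)\ge c\,H_r\big(d\sqrt P+d^{2/3}P^{5/6}+P\big)\sqrt N.$$

The proof is in Appendix A.2.

## 5 A Matching Upper Bound

Write $T=PNH$, $\iota=\log(2Ldd'T)$ and $\Gamma=L^2d'$. For $i\in[d']$ define
$$y_i(s')=\frac{(\mathbf K_\psi^{-1}\psi(s'))_i}{L}\in[-1,1],\qquad f^{(p)}_{M,i}(s,a)=\frac{\langle\phi(s,a),\mathbf M^{(p)}[:,i]\rangle}L.$$
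Then $f^{(p)}_{M,i}(s,a)$ is the mean of $y_i(s')$ after $(s,a)$ in task $p$. We omit $p$ when it is clear. Since $\mathbb P_M(\cdot\mid s,a)=L\sum_if_{M,i}(s,a)\Psi[:,i]$, Assumption 3.1 gives
$$\|\mathbb P_M(\cdot\mid s,a)-\mathbb P_{M'}(\cdot\mid s,a)\|_1\le L^2\sum_i|f_{M,i}-f_{M',i}|(s,a),\qquad\sum_{s'}\max_{s,a}\mathbb P_M(s'\mid s,a)\le\Gamma.\tag{3}$$
Both inequalities also hold for averages of instances.

We first pass to a Bayesian problem.

**Lemma 5.1.** There is a finite set $\mathcal M$ of admissible instances, with $\log|\mathcal M|\le D:=C(dr+Prd')\iota$, that has the following property. Suppose that for every prior on pairs of an instance in $\mathcal M$ and a deterministic rule, some learner has Bayesian regret at most $X$. Then one learner has expected regret at most $X+2$ against every admissible instance and every rule.

The proof is in Appendix B.1. Fix such a prior, and take $D\ge1$.

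We will use the single-task confidence sets of MatrixRL as a coarse localization. Let $\Sigma_n^{(p)}=I+\sum\phi\phi^\top$, summed over the steps of task $p$ before round $n$. Let $\hat\theta^{(p)}_{n,i}$ be the corresponding ridge estimate with responses $y_i(s')$. Let $\mathcal C_n$ consist of the instances in $\mathcal M$ that satisfy
$$\big\|\hat\theta^{(p)}_{n',i}-\mathbf M^{(p)}[:,i]/L\big\|_{\Sigma^{(p)}_{n'}}\le\beta:=1+\sqrt{2\log(TPd')+d\log(1+TL^2)}$$
for all $p$, $i$ and $n'\le n$. Let $\mathcal E_n$ be the event that the true instance lies in $\mathcal C_n$. Lemma C.3 and a union bound give $\Pr(\mathcal E_N)\ge1-1/T$.

> **Algorithm 2: Averaged posterior sampling, round $n$.**
>
> 1. Let $q_n$ be the law of $M$ given $\mathcal E_n$ and the transcript, including the current initial states. If this conditioning has probability zero, act arbitrarily.
> 2. For each task $p$:
>    - Let $\bar{\mathbb P}$ be the mean of its transition kernel under $q_n$.
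>    - For each $M$, fix an optimal policy $\pi_M$. Let $o_h^M(s,a)$ be the probability that $\pi_M$ visits $(s,a)$ at step $h$ when run in $\bar{\mathbb P}$ from $s_{n,1}^{(p)}$.
>    - Put $o_h=\mathbb E_{M\sim q_n}o_h^M$, and play the Markov policy $\pi_h(a\mid s)=o_h(s,a)/o_h(s)$.

Here $o_h(s)=\sum_ao_h(s,a)$, and the policy is arbitrary where this is zero. The flow equations are linear, so $\pi$ has occupancies $o_h$ in $\bar{\mathbb P}$.

Call $(s,a)$ *familiar* to task $p$ in round $n$ if
$$2\beta\|\phi(s,a)\|_{(\Sigma_n^{(p)})^{-1}}\le\gamma:=\frac1{H\sqrt{PD}}.$$
At a familiar pair, $f_{M,i}(s,a)$ varies by at most $\gamma$ over $M\in\mathcal C_n$. For fixed $n,p,h,s$, equip functions of the action with the seminorm
$$\|g\|_s^2=\sum_{a:\,(s,a)\text{ familiar}}\pi_h(a\mid s)\,g(a)^2,$$
and let $\operatorname{dist}_s$ be the associated distance. We measure the remaining uncertainty in two ways:
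$$\alpha_i(s)=\inf_u\mathbb E_{M\sim q_n}\|f_{M,i}(s,\cdot)-u\|_s^2,\qquad\rho_i(s)=\inf_u\mathbb E_{M\sim q_n}\operatorname{dist}_s^2\big(f_{M,i}(s,\cdot),\operatorname{span}\{1,u\}\big).$$
Both infima are over all functions $u:\mathcal A\to\mathbb R$. The first is the whole posterior variance. The second is only the uncertainty about the direction of the action effects, and it is the only one that pays for the dimension $d$. We write $\langle o_h,g\rangle$ for the mean of $g$ under $o_h$.

**Lemma 5.2.** On $\mathcal E_n$, the expected regret of task $p$ in round $n$ under $M\sim q_n$ is at most
$$\sum_{h=1}^H\Big[2H\,o_h(\text{unfamiliar})+HL^2\sum_{i=1}^{d'}\Big(2\sqrt{\Gamma\langle o_h,\alpha_i\rangle}+\sqrt{\Gamma d\,\langle o_h,\rho_i\rangle}\Big)\Big].$$

The proof is in Appendix B.2. Using only $\rho_i\le\alpha_i$ would recover the rate of [13]. To do better we must limit how long the sign of a task's parameter can remain unknown. Let $\operatorname{hub}_\delta(x)$ equal $x^2/2$ for $|x|\le\delta$ and $\delta|x|-\delta^2/2$ otherwise.

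**Lemma 5.3 (Local time).** Let $(\mu_t)$ and $(v_t)$ be martingales for a common filtration, with $\mu_t^2\le v_t$ and $T^{-2}\le v_t\le5$. For every $\delta>0$,
$$\mathbb E\sum_t\mathbf 1\{\mu_t^2\le\delta^2v_t\}\operatorname{hub}_\delta\Big(\frac{\mu_{t+1}-\mu_t}{2\sqrt{v_t}}\Big)\le2\delta(\log_2T+3).$$

*Proof.* Fix $\Lambda=2^j$ with $j\in\mathbb Z$, and define
$$\Phi(\mu,v)=\max\big\{0,\ \operatorname{hub}_{2\delta}(\mu/\Lambda)+\delta(1-v/\Lambda^2)\big\}.$$
This function is convex, so $\Phi_t=\Phi(\mu_t,v_t)$ is a submartingale. With $x=\sqrt{v_t}/\Lambda$, the second entry of the maximum is at most $\delta(2x+1-x^2)\le2\delta$. Thus $0\le\Phi_t\le2\delta$.

Consider a time with $\Lambda/2<\sqrt{v_t}\le\Lambda$ and $\mu_t^2\le\delta^2v_t$. Then $\Phi_t$ equals the second entry of the maximum, and $|\mu_t/\Lambda|\le\delta$. The convex function $\operatorname{hub}_{2\delta}$ has second derivative $1$ within distance $\delta$ of $\mu_t/\Lambda$. Linear terms have conditional mean zero, so
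$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\mathbb E_t\operatorname{hub}_\delta\Big(\frac{\mu_{t+1}-\mu_t}\Lambda\Big)\ge\mathbb E_t\operatorname{hub}_\delta\Big(\frac{\mu_{t+1}-\mu_t}{2\sqrt{v_t}}\Big).$$
At all other times the expected increment is nonnegative. The times considered therefore contribute at most $2\delta$ in total. At most $\log_2T+3$ values of $\Lambda$ occur. ∎

We apply this to the posterior mean of a task's parameter given the shared direction. When that mean is away from zero, an error in the direction yields information about $b$, of which only $\widetilde O(d)$ nats exist. When it is near zero, Lemma 5.3 applies. The two cases cost $\widetilde O(d/\delta^2)$ and $\widetilde O(\delta P)$, and balancing them gives the second bound below.

**Lemma 5.4.** For each $i$, with sums over all $(n,p,h)$,
$$\mathbb E\sum\mathbf 1_{\mathcal E_n}\langle o_h,\alpha_i\rangle\le CD,\qquad\mathbb E\sum\mathbf 1_{\mathcal E_n}\langle o_h,\rho_i\rangle\le C\iota\big(d+d^{1/3}P^{2/3}\big),$$
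$$\mathbb E\sum\mathbf 1_{\mathcal E_n}\,o_h(\text{unfamiliar})\le C\iota^2d^2P^2H^3D.$$

The proof is in Appendix B.3.

**Theorem 5.5.** Under Assumptions 3.1 and 3.2, there is a learner that satisfies, for every instance and every rule,
$$\mathbb E\,R_P(NH)\le CL^3d'^{3/2}H\Big(d\sqrt P+d^{2/3}P^{5/6}+P\sqrt{rd'}\Big)\sqrt{NH\iota}+C\iota^3H^4d^2P^2(dr+Prd').$$

*Proof.* Fix a prior and run Algorithm 2. Rounds in which $\mathcal E_n$ fails contribute at most $T\Pr(\mathcal E_N^c)\le1$. For the others, sum Lemma 5.2, apply Cauchy–Schwarz over the $T$ triples $(n,p,h)$, and use Lemma 5.4. The Bayesian regret is at most
$$CHL^2d'\sqrt{\Gamma T}\Big(\sqrt D+\sqrt{d\iota(d+d^{1/3}P^{2/3})}\Big)+C\iota^2d^2P^2H^4D.$$
Substitute $\Gamma$, $T$ and $D$, use $r\le d$, and apply Lemma 5.1. ∎

The leading term has the same dependence on $H$ as Shared-MatrixRL. The second term is only polylogarithmic in $N$.

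**Corollary 5.6.** Fix $r,H,d'\ge2$ and $L\ge\sqrt2$. For all $d\ge\max\{3,r\}$, $P\ge1$ and $N\ge d^{20}$, the minimax regret is
$$\widetilde\Theta\Big(\big(d\sqrt P+d^{2/3}P^{5/6}+P\big)\sqrt N\Big).$$
For $r=2$ this holds under Assumption 3.1 alone.

*Proof.* The lower bound is Theorem 4.5. If $d'>2$, add unreachable states with features $e_3,\dots,e_{d'}$ and pad each $\mathbf M^{(p)}$ with zero columns.

If $P\le2d^4$, the second term of Theorem 5.5 is $\widetilde O(Pd^{10})\le\widetilde O(P\sqrt N)$. If $P>2d^4$, split the tasks into groups of between $d^4$ and $2d^4$ tasks and run an independent learner in each. For any one group, the randomness of the others can be absorbed into the seed of the rule. Each group then has regret $\widetilde O(\sqrt N)$ per task. The last claim follows from Lemma 3.3. ∎

At rank two and $P\ge d$, the bound of [13] can therefore be improved by the factor $\min\{(P/d)^{1/6},\sqrt d\}$, and up to logarithms by no more. Two-outcome instances with $H=2$ are exactly the rank-one multitask linear bandits with rewards in $\{\pm1\}$ and finitely many finite menus. The same rate holds for them, so the upper bound of [8] is not tight in that case either.

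**Limitations.** The learner of Theorem 5.5 comes from the minimax theorem and is not computationally efficient. Its guarantee is in expectation, and we have not optimized the threshold $d^{20}$. The two bounds match in $d$, $P$ and $N$, but not in $H$, $r$ or $d'$. The lower bound uses exponentially large state and action spaces, and a rule that adapts to the transcript and depends on the instance.

## 6 Conclusion

We found the optimal regret of joint representation training at the first rank where there is anything to learn, and for single input systems of every fixed rank. For $d\ll P\ll d^4$ it lies polynomially below the guarantee of Shared-MatrixRL and polynomially above the previously known lower bound. In both of our bounds, the exponent $5/6$ comes from the cost of holding a posterior mean near zero.

The upper bound relies on the action effect being a scalar multiple of one shared function, and it makes no claim about systems with several inputs. We also do not know whether the rate can be attained in polynomial time with the bilinear least squares oracle of [13].

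## A Proofs from Section 4

### A.1 Proof of Lemma 4.4

Fix a task and a block. Condition on $b$, all the signs, and the transcript before the block. Let $\ell$ be the value of $\ell_p$ at the start of the block. Each increment of $\ell_p$ in step 3 splits as
$$y\operatorname{artanh}\xi=w_p\xi\operatorname{artanh}\xi+(y-w_p\xi)\operatorname{artanh}\xi.$$
Since $|\xi|\le\frac12$, we have $|\operatorname{artanh}\xi|\le\sqrt2|\xi|$. By Lemma 4.2, the absolute values of the first terms sum to at most $\sqrt2\sigma^2\le\sigma$. The partial sums $X_j$ of the second terms form a martingale, and $\sum\operatorname{artanh}^2\xi\le2\sigma^2$. Hoeffding's lemma and Doob's inequality give
$$\mathbb E\,e^{\pm X_\tau/\sigma}\le e,\qquad\mathbb E\max_jX_j^2\le8\sigma^2.$$
Let $\ell'$ be the value of $\ell_p$ just before step 4. The first bound implies $\mathbb E\cosh(\ell'/\sigma)\le e^2\cosh(\ell/\sigma)$.

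Whether or not the task is kept, the value $\ell''$ after step 4 satisfies $|\ell''|\le\max\{0,|\ell'|-4\sigma\}$. Hence
$$\cosh(\ell''/\sigma)\le1+e^{|\ell'|/\sigma-4}\le1+2e^{-4}\cosh(\ell'/\sigma).$$
Because $2e^{-2}\le\frac12$, we obtain $\mathbb E\cosh(\ell''/\sigma)\le1+\frac12\cosh(\ell/\sigma)$.

Now remove the conditioning. By induction over blocks, $\mathbb E\cosh(\ell/\sigma)\le2$ at the start of every block, and so $\mathbb E\ell^2\le2\sigma^2$. Within any block,
$$\mathbb E\max\ell_p^2\le3(2\sigma^2+\sigma^2+8\sigma^2)=33\sigma^2.$$
Since $\sum\xi^2\le\sigma^2$ and $|\tanh\ell_p|\le|\ell_p|$, each of the $PK$ blocks contributes at most $33\sigma^4$ to $\mathcal I$. ∎

### A.2 Proof of Theorem 4.5

It suffices to prove each of the three terms separately. We bound the regret averaged over a prior, so we may assume that the learner is deterministic.

**The terms $d\sqrt P$ and $P$.** These follow from the standard hypercube argument, which we include for completeness. Use the single menu $\{\pm1/\sqrt m\}^m$. Give every task the parameter $\theta_p=\Delta\sqrt m\,\zeta$, where $\zeta$ is uniform on $\{\pm1\}^m$ and $\Delta=1/(8\sqrt{PN})$. All outcome means lie in $[-\frac12,\frac12]$, because $N\ge d^2$.

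Flipping $\zeta_j$ changes each mean by $2\Delta$. The divergence between the two transcript laws is therefore at most $PN\cdot\frac43(2\Delta)^2=\frac1{12}$, and their total variation distance is at most $\frac12$. So each play has the wrong sign in coordinate $j$ with probability at least $\frac14$. Each wrong sign lowers the mean by $2\Delta$. By (1), the regret is at least $H_rm\sqrt{PN}/32$.

Next use the menu $\{\pm e_1\}$ and independent parameters $\theta_p=\pm e_1/(8\sqrt N)$. Flipping one sign affects only $N$ outcomes, and the same argument gives $H_rP\sqrt N/32$.

**The term $d^{2/3}P^{5/6}$.** This term is at most $d\sqrt P$ when $P<m$, and at most $P$ when $P>d^4$. We may therefore assume $m\le P\le d^4$ and use Algorithm 1. Let $T_0=PK\tau$ be the number of episodes inside the blocks.

Define a reference law for the transcript in which every outcome is a fair sign and every active task is kept with probability $e^{-2\kappa}$. The learner and the menus behave as before. This law does not depend on $b$. A sign with mean $u$ has divergence at most $u^2$ from a fair sign. By Lemma 4.3 and the chain rule, the divergence of the joint law of $b$ and the transcript from the product of the prior and the reference law is at most $\mathcal I$. Lemma 4.4 gives
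$$\mathcal I\le33\cdot2^{-36}P/K^3\le m/32.$$

We first show that good actions remain available. Let
$$\mathbf W=\frac1{T_0}\sum_{\text{active episodes}}\Pi_{U_p^\perp},$$
where $\Pi$ denotes orthogonal projection. This matrix is a function of the transcript. It satisfies $0\preceq\mathbf W\preceq I$, and $\operatorname{tr}\mathbf W\le m/16$ by Lemma 4.2. Under the product law it is independent of $b$. Lemmas C.1 and C.2 therefore give
$$\frac m4\,\mathbb E\,b^\top\mathbf Wb\le\mathcal I+\frac m{32}\le\frac m{16},$$
so $\mathbb E\,b^\top\mathbf Wb\le\frac14$.

Each task stays active throughout with probability at least $e^{-2\kappa K}\ge\frac34$. In an active episode the menu contains an action with mean at least
$$\frac\varepsilon2\|\Pi_{U_p}b\|_2\ge\frac\varepsilon2\big(1-b^\top\Pi_{U_p^\perp}b\big).$$
The expected sum of the best means is thus at least $\frac\varepsilon2T_0(\frac34-\frac14)=\varepsilon T_0/4$.

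We next bound what the learner collects. Since $\varepsilon^2T_0=\sigma^2mPK/32$, Lemma 4.4 also gives
$$\mathcal I\le1056\,\sigma^2\varepsilon^2T_0/m\le\varepsilon^2T_0/64.$$
By Lemma 4.3 and Cauchy–Schwarz, the expected sum of the played means is
$$\mathbb E\sum w_p\xi=\mathbb E\sum\xi\tanh\ell_p\le\sqrt{T_0\mathcal I}\le\varepsilon T_0/8.$$

By (1), the regret is at least $H_r\varepsilon T_0/16$. Finally, $\varepsilon T_0=2^{-9}P\sqrt{m\tau/32}$. The inequalities $\tau\ge N/(2K)$, $K\le2(P/m)^{1/3}$ and $m\ge d/3$ show that this is at least $c\,d^{2/3}P^{5/6}\sqrt N$. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 5.1

Admissible instances have $\|\mathbf B\|_F=\sqrt r$ and $\|\mathbf A^{(p)}\|_F\le L\sqrt{d'}$. Partition the Frobenius ball for each of these $P+1$ matrices into cells of diameter at most $1/(2L^3d'T^2)$. From every product of cells that contains an admissible instance, put one such instance in $\mathcal M$. The volumetric covering bound gives $\log|\mathcal M|\le D$. By (3), every admissible instance has a representative whose transition distributions are all within $T^{-2}$ of its own in $\ell_1$.

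Consider the zero-sum game in which nature picks an instance in $\mathcal M$ and a deterministic rule, and the learner picks a map from transcripts to $P$-tuples of deterministic Markov policies. Both strategy sets are finite. Randomized rules and randomized learners, including Algorithm 2, are mixtures of these strategies. By von Neumann's minimax theorem, one mixed learner has regret at most $X$ against every instance in $\mathcal M$ and every rule.

Now replace an arbitrary admissible instance by its representative, keeping the rule and the learner fixed. Expected regret is the expectation of the sum of optimal values minus the collected rewards, a quantity in $[-T,T]$. The transcript law changes by at most $1/(2T)$ in total variation, which costs at most $1$. Each of the $PN$ optimal values changes by at most $H^2/T^2$, which costs at most $1$ more. ∎

### B.2 Proof of Lemma 5.2

All expectations in this proof are over $M\sim q_n$. Write $V_M(\cdot)$ and $\bar V(\cdot)$ for the value of a policy in $M$ and in $\bar{\mathbb P}$. By construction $\bar V(\pi)=\mathbb E\bar V(\pi_M)$, so the regret equals
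$$\mathbb E\big[V_M(\pi_M)-\bar V(\pi_M)\big]+\mathbb E\big[\bar V(\pi)-V_M(\pi)\big].$$
Apply the simulation lemma to both terms, with occupancies taken in $\bar{\mathbb P}$. This bounds the regret by
$$\frac H2\sum_h\mathbb E\sum_{s,a}(o_h^M+o_h)(s,a)\,\|\mathbb P_M(\cdot\mid s,a)-\bar{\mathbb P}(\cdot\mid s,a)\|_1.$$
Unfamiliar pairs contribute at most $2H\,o_h(\text{unfamiliar})$ at step $h$. For familiar pairs we use (3). Fix $h$ and $i$, and put $\bar f=\mathbb Ef_{M,i}$ and $e_M=f_{M,i}-\bar f$. Sums below run over familiar pairs with $o_h(s,a)>0$. The other familiar pairs have $o_h^M(s,a)=0$ almost surely. Cauchy–Schwarz gives
$$\mathbb E\sum o_h|e_M|\le\sqrt{\langle o_h,\alpha_i\rangle}.\tag{4}$$

For the weights $o_h^M$ we need a decoupling inequality. Suppose that, for each $s$, the function $g_M(s,\cdot)$ lies in a space of dimension at most $k$ that does not depend on $M$. We claim that
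$$\mathbb E\sum o_h^M|g_M|\le\Big(k\Gamma\sum_so_h(s)\,\mathbb E\|g_M(s,\cdot)\|_s^2\Big)^{1/2}.\tag{5}$$
Take a basis $(\chi_j)$ of that space which is orthonormal for $\|\cdot\|_s$, and let $l(a)=\sum_j\chi_j(a)^2$. Then $|g_M(s,a)|\le\sqrt{l(a)}\,\|g_M(s,\cdot)\|_s$ and $\sum_a\pi_h(a\mid s)l(a)\le k$. With $\nu(s)=\max_Mo_h^M(s)$, Cauchy–Schwarz gives
$$\mathbb E\sum_ao_h^M(s,a)|g_M(s,a)|\le\sqrt{k\,o_h(s)}\,\sqrt{\nu(s)\,\mathbb E\|g_M(s,\cdot)\|_s^2}.$$
We have $\sum_s\nu(s)=1$ for $h=1$, and $\sum_s\nu(s)\le\Gamma$ for $h\ge2$ by (3). Summing over $s$ and applying Cauchy–Schwarz again proves (5).

For each $s$ choose a function $u_s$. Split $e_M(s,\cdot)$ into its projection onto $\operatorname{span}\{1,u_s,\bar f(s,\cdot)\}$ and a residual. The projection lies in a space of dimension at most $3$ and has norm at most $\|e_M(s,\cdot)\|_s$. The residual lies in the span of $1$, $u_s$ and the $d$ coordinates of $\phi(s,\cdot)$. Its norm is at most $\operatorname{dist}_s(f_{M,i}(s,\cdot),\operatorname{span}\{1,u_s\})$. Applying (5) to both parts and taking the infimum over the $u_s$ gives
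$$\mathbb E\sum o_h^M|e_M|\le\sqrt{3\Gamma\langle o_h,\alpha_i\rangle}+\sqrt{(d+2)\Gamma\langle o_h,\rho_i\rangle}.$$
Add (4), multiply by $HL^2/2$, and sum over $i$ and $h$. ∎

### B.3 Proof of Lemma 5.4

Order the steps $t=(n,p,h)$ lexicographically, and write $(s_t,a_t,s_t')$ for the transition at step $t$. Let $\mathcal F_t$ be generated by all earlier transitions, all initial states up to round $n$, and the indicators of $\mathcal E_1,\dots,\mathcal E_n$. Let $\mathcal F_{T+1}$ include the last transition as well. Given $\mathcal F_t$, the action $a_t$ has law $\pi_h(\cdot\mid s_t)$ and is independent of $M$.

Let $\mathcal F^n$ denote $\mathcal F_t$ at the first step of round $n$, and set $\mathcal F^{N+1}=\mathcal F_{T+1}$. On $\mathcal E_n$, the law of $M$ given $\mathcal F^n$ is $q_n$. Let $J_n$ be the conditional mutual information between $M$ and $\mathcal F^{n+1}$ given $\mathcal F^n$. By the chain rule, $\sum_nJ_n\le D$.

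**Step 1: from the mean model to the actual trajectories.** Fix $n$ and $p$, and work on $\mathcal E_n$. Let $Q$ be the law of the trajectory of $\pi$ in $\bar{\mathbb P}$. Let $Q'$ be the law of the actual trajectory of task $p$ given $\mathcal F^n$.

The two laws use the same action probabilities. Under $Q$, each transition is the average of $\mathbb P_M$ under $q_n$. Under $Q'$, it is the average under the posterior updated with the earlier steps of that trajectory. By data processing, the expected divergence between these two transition distributions is at most $J_n$. Hence $\mathbb E[\mathbf 1_{\mathcal E_n}\mathrm{KL}(Q'\|Q)]\le HJ_n$.

For $\mathcal F^n$-measurable functions $g_t(s,a)\in[0,G]$, Lemma C.1 now gives
$$\mathbb E\sum_t\mathbf 1_{\mathcal E_n}\langle o_h,g_t\rangle\le2\,\mathbb E\sum_t\mathbf 1_{\mathcal E_n}g_t(s_t,a_t)+2GPH^2D.\tag{6}$$

An episode that visits an unfamiliar pair multiplies $\det\Sigma_n^{(p)}$ by at least $1+\gamma^2/(4\beta^2)$. The final log-determinant is at most $d\log(1+TL^2)$. So each task has at most $Cd\iota\beta^2/\gamma^2\le C\iota^2d^2H^2PD$ such episodes. Applying (6) to the indicator of unfamiliar pairs proves the third bound.

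**Step 2: from $q_n$ to the current posterior.** Fix $i$. Write
$$f_t=f^{(p)}_{M,i}(s_t,\cdot),\qquad u_t=\mathbb E[f_t\mid\mathcal F_t],\qquad E_t=\operatorname{span}\{1,u_t\}.$$
Let $\|\cdot\|_t$ and $\operatorname{dist}_t$ be the seminorm and distance at $s_t$, multiplied by $\mathbf 1_{\mathcal E_n}$.

On $\mathcal E_n$, both $q_n$ and the law of $M$ given $\mathcal F_t$ are supported on $\mathcal C_n$. Therefore $\|f_{M',i}(s_t,\cdot)-u_t\|_t\le\gamma$ for every $M'\in\mathcal C_n$. The expected divergence of the second law from the first is at most $J_n$. Take $u=u_t$ in the definitions of $\alpha_i$ and $\rho_i$, and apply Lemma C.1 with $G=\gamma^2$:
$$\mathbb E\,\mathbf 1_{\mathcal E_n}\alpha_i(s_t)\le2\,\mathbb E\|f_t-u_t\|_t^2+2\gamma^2J_n,\qquad\mathbb E\,\mathbf 1_{\mathcal E_n}\rho_i(s_t)\le2\,\mathbb E\operatorname{dist}_t^2(f_t,E_t)+2\gamma^2J_n.$$
Also $\rho_i\le\alpha_i\le\gamma^2$ and $\gamma^2PH^2D=1$. Combining these facts with (6) gives
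$$\mathbb E\sum\mathbf 1_{\mathcal E_n}\langle o_h,\alpha_i\rangle\le4\,\mathbb E\sum_t\|f_t-u_t\|_t^2+6,\qquad\mathbb E\sum\mathbf 1_{\mathcal E_n}\langle o_h,\rho_i\rangle\le4\,\mathbb E\sum_t\operatorname{dist}_t^2(f_t,E_t)+6.\tag{7}$$

**Step 3: information.** Let $Y$ be a function of $M$ with values in a finite set $\mathcal Y$. Given $\mathcal F_t$, $Y$ and $a_t=a$, the variable $y_i(s_t')\in[-1,1]$ has mean $\mathbb E[f_t(a)\mid\mathcal F_t,Y]$. Pinsker's inequality and the chain rule give
$$\mathbb E\sum_t\big\|\mathbb E[f_t\mid\mathcal F_t,Y]-u_t\big\|_t^2\le2\sum_tI(Y;s_t'\mid\mathcal F_t,a_t)\le2\log|\mathcal Y|.\tag{8}$$
Taking $Y=M$ and using (7) proves the first bound.

**Step 4: the direction.** Fix an action $a_0$. By Assumption 3.2,
$$f^{(p)}_{M,i}(s,a)-f^{(p)}_{M,i}(s,a_0)=w_p\,z^\circ(s,a),$$
where $z^\circ(s,a)=\langle\phi(s,a)-\phi(s,a_0),b\rangle$ is common to all tasks. Rescale so that $\|z^\circ\|_\infty=1$, which forces $|w_p|\le2$. If $z^\circ=0$, take $w_p=0$. We make these choices once for each $M\in\mathcal M$.

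The function $z^\circ$ lies in the unit ball, for the supremum norm, of a fixed space of dimension at most $d$. Round it to a point $z$ of a $1/(2T)$-net of that ball with at most $(1+4T)^d$ points. Then, at every step of task $p$,
$$f_t(a)=f_t(a_0)+w_p\,z(s_t,a)+e_t(a),\qquad|e_t(a)|\le1/T.\tag{9}$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $z$. For each task define, at all times $t$, the martingales
$$\mu_t=\mathbb E[w_p\mid\mathcal G_t],\qquad v_t=\mathbb E[w_p^2\mid\mathcal G_t]+T^{-2}.$$
They satisfy the hypotheses of Lemma 5.3. Set $\delta=\frac12\min\{1,(d/P)^{1/3}\}$, and note that $\gamma\le\delta$. At a step of task $p$, put $\Delta_t=\operatorname{dist}_t(z(s_t,\cdot),E_t)$, which is $\mathcal G_t$-measurable. By (9),
$$\mathbb E[\operatorname{dist}_t^2(f_t,E_t)\mid\mathcal G_t]\le2v_t\Delta_t^2+2T^{-2}.\tag{10}$$
We bound $v_t\Delta_t^2$ in two cases.

*Case 1: $\mu_t^2>\delta^2v_t$.* Take the conditional expectation of (9) given $\mathcal G_t$. Since $1$ and $u_t$ belong to $E_t$,
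$$|\mu_t|\Delta_t\le\|\mathbb E[f_t\mid\mathcal G_t]-u_t\|_t+1/T.$$
By (8) with $Y=z$, the expected sum of $v_t\Delta_t^2$ over these steps, in all tasks together, is at most
$$2\delta^{-2}\big(2d\log(1+4T)+1/T\big)\le Cd\iota/\delta^2.$$

*Case 2: $\mu_t^2\le\delta^2v_t$.* Define $x_t(a)=\operatorname{Cov}(w_p,f_t(a)\mid\mathcal G_t)/\sqrt{v_t}$. By (9), this function differs by at most $1/T$ from a constant plus
$$\frac{\operatorname{Var}(w_p\mid\mathcal G_t)}{\sqrt{v_t}}\,z(s_t,a).$$
If $v_t\ge4T^{-2}$, then $\operatorname{Var}(w_p\mid\mathcal G_t)=v_t-T^{-2}-\mu_t^2\ge v_t/2$. Hence $\frac12\sqrt{v_t}\,\Delta_t\le\|x_t\|_t+1/T$, and
$$v_t\Delta_t^2\le8\|x_t\|_t^2+8T^{-2}.\tag{11}$$
If $v_t<4T^{-2}$, then (11) holds because $\Delta_t\le1$.

It remains to bound the sum of $\|x_t\|_t^2$. Both $a_t$ and $s_t'$ are $\mathcal G_{t+1}$-measurable, and $a_t$ is independent of $M$ given $\mathcal G_t$. Therefore
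$$\mathbb E\big[(\mu_{t+1}-\mu_t)y_i(s_t')\mid\mathcal G_t,a_t=a\big]=\mathbb E\big[(w_p-\mu_t)f_t(a)\mid\mathcal G_t\big]=\sqrt{v_t}\,x_t(a).$$
Since $|y_i|\le1$, the conditional mean of $|\mu_{t+1}-\mu_t|$ is at least $\sqrt{v_t}\,|x_t(a)|$. On $\mathcal E_n$, at a familiar pair, Cauchy–Schwarz gives $|x_t(a)|\le\gamma\le\delta$. For such $a$, Jensen's inequality gives
$$\mathbb E\Big[\operatorname{hub}_\delta\Big(\frac{\mu_{t+1}-\mu_t}{2\sqrt{v_t}}\Big)\Bigm|\mathcal G_t,a_t=a\Big]\ge\operatorname{hub}_\delta\Big(\frac{x_t(a)}2\Big)=\frac{x_t(a)^2}8.$$
Average over $a$ and apply Lemma 5.3. The expected sum of $\|x_t\|_t^2$ over the Case 2 steps of one task is at most $16\delta(\log_2T+3)$. By (11), all tasks together contribute at most $C(\delta P\iota+1)$.

Combining the two cases with (10) yields
$$\mathbb E\sum_t\operatorname{dist}_t^2(f_t,E_t)\le C\iota\big(d/\delta^2+\delta P\big)\le C\iota\big(d+d^{1/3}P^{2/3}\big).$$
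The second bound now follows from (7). ∎

## C Supporting Technical Lemmas

**Lemma C.1 (Change of measure).** For probability laws $Q,Q'$ and bounded $X$,
$$\mathbb E_{Q'}X\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^X.$$
In particular, if $0\le g\le G$, then $\mathbb E_Qg\le2\,\mathbb E_{Q'}g+2G\,\mathrm{KL}(Q'\|Q)$.

*Proof.* The first statement is the Donsker–Varadhan inequality. For the second, take $X=-g/G$ and use $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma C.2.** If $\zeta$ is uniform on $\{\pm1\}^m$ and $0\preceq\mathbf W\preceq I$, then $\mathbb E\exp(\zeta^\top\mathbf W\zeta/4)\le\exp(\operatorname{tr}\mathbf W/2)$.

*Proof.* Let $g$ be an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,
$$\mathbb Ee^{\zeta^\top\mathbf W\zeta/4}=\mathbb Ee^{g^\top\mathbf W^{1/2}\zeta/\sqrt2}\le\mathbb Ee^{g^\top\mathbf Wg/4}=\det(I-\mathbf W/2)^{-1/2}.$$
The claim follows from $-\log(1-x)\le2x$ on $[0,\frac12]$. ∎

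**Lemma C.3 (Ridge confidence sets; Theorem 2 of [1]).** Let $x_t\in\mathbb R^d$ be predictable with $\|x_t\|_2\le L$. Let $y_t=\langle x_t,\theta\rangle+\eta_t$, where $\|\theta\|_2\le1$ and $\eta_t$ is conditionally centered and $1$-sub-Gaussian. Put $\Sigma_t=I+\sum_{j\le t}x_jx_j^\top$ and $\hat\theta_t=\Sigma_t^{-1}\sum_{j\le t}x_jy_j$. With probability at least $1-\delta_0$, for all $t$,
$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le1+\sqrt{2\log(1/\delta_0)+d\log(1+tL^2)}.$$
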